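# The Adversarial Robustness of Linear Convolutional Neural Networks on Randomly Rotated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-margin linear Convolutional Neural Network (CNN) with $L$ kernels of $K$ weights each retains between a fraction $K^{-L/2}$ and all of the optimal $\ell_2$ robustness. These two bounds, due to Boland and Pinson, do not change when the dataset is rotated, but the robustness of the network does. We ask where a random rotation, which erases all spatial structure, falls between them. We answer this to leading exponent for every separable dataset, in terms of one Gaussian width. Convolutions turn out to lose robustness even when there is no structure to exploit. With one layer and $M$ pixels, most rotations of any dataset of at most $\sqrt{M/K}$ samples attain the worst-case exponent. For $N$ orthogonal samples, the loss then follows a fourth-root law and vanishes once $N\gg\sqrt{MK}$. With two layers it persists for all $N\ll M$, and further layers leave the exponent unchanged.

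## 1. Introduction

Linear CNNs and dense linear models represent the same functions, but their implicit biases select different classifiers [4, 6, 8]. Boland and Pinson [1] bounded the resulting loss of $\ell_2$ robustness in terms of kernel size and depth, and observed such a loss on image datasets. A tempting explanation is that images have very uneven spectra, which a kernel can exploit at the expense of robustness.

There is a natural control for this explanation: apply one random orthogonal matrix to all inputs. This preserves every distance, and hence the optimal robustness, but removes all spatial structure. *How much robustness does a linear CNN still lose?*

We make three contributions. (1) For every separable dataset and every fixed depth, in one and two dimensions, we show that the retained fraction is $T^{-1/2+o(1)}$ for an explicit index $T$, and that it tends to zero exactly when $T\to\infty$. (2) For one layer, we show that the loss comes from fitting chance autocorrelations. For orthogonal data this gives a sample-size threshold at $\sqrt{MK}$, far below the input dimension. (3) For a fixed kernel size, such as $3\times3$, we find a limit law shared by all datasets with $o(\sqrt M)$ samples.

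To our knowledge, the interval $[K^{-L/2},1]$ of [1] is the best available estimate for general kernel sizes. Our one-layer analysis builds on the work of Sen and Virág [10] on random Toeplitz matrices. Appendix A discusses this and other related work.

## 2. Preliminary

Inputs are signals on $\mathbb Z_n^d$ with $d\in\{1,2\}$, and kernels have side $s\ge2$. We set
$$M=n^d,\qquad K=s^d,\qquad \Delta=\sqrt{K/M}.$$
Norms of vectors are Euclidean unless marked otherwise. A kernel $k$ acts by $(A_kx)_i=\sum_t k_tx_{i+t}$. The dataset $\{x^{(i)},y^{(i)}\}_{i=0}^{N-1}$ is linearly separable through the origin.

**Definition 1 (Trained linear CNN)** *The normalized predictors of a linear CNN with $L$ convolutional layers form the set*
$$\mathcal B=\big\{A_{k^{(0)}}^\top\cdots A_{k^{(L-1)}}^\top w:\ \|k^{(l)}\|=1,\ \|w\|\le1\big\}.$$
*A trained predictor is a maximizer over $\mathcal B$ of the margin $m(\beta)=\min_i y^{(i)}\langle\beta,x^{(i)}\rangle$. We write $m_*$ for the maximum.*

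By balancing the layers, trained predictors are, up to positive scaling, the predictors of least parameter norm subject to $m(\beta)\ge1$. These are the predictors analyzed in [1]. Gradient descent is in general only guaranteed to reach a stationary point of this problem [13]. Our results concern the global optima, and hold for all of them simultaneously.

**Definition 2 (Relative robustness)** *The robustness of a separating predictor $\beta$ is $m(\beta)/\|\beta\|$, the distance from the data to its decision boundary. The relative robustness $r$ is the robustness of a trained predictor divided by the largest robustness of any linear predictor.*

**Theorem 3 (Boland and Pinson [1])** *For every separable dataset, $K^{-L/2}\le r\le1$.*

Let $H$ be the convex hull of the points $y^{(i)}x^{(i)}$, and let $u_0$ be its point nearest to the origin. The optimal robustness is $\|u_0\|$, and we rescale the data so that $\|u_0\|=1$. Every $u\in H$ then has the form $u=\alpha u_0+u_\perp$ with $\alpha\ge1$ and $u_\perp\perp u_0$.

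From now on the network is trained on $\{Ux^{(i)},y^{(i)}\}$, where $U$ is a Haar-distributed orthogonal matrix. The most robust predictor $h=Uu_0$ is uniform on the sphere, and
$$m(\beta)=\min_{u\in H}\langle Uu,\beta\rangle\le\langle h,\beta\rangle,\qquad m_*\ge m(h)=1. \tag{1}$$

We fix $L$ and $d$, and consider any sequence of input sizes, kernel sizes and datasets with
$$K\log K=o(M).$$
There is no condition on $N$. The symbols $o_P$ and $O_P$ refer to the law of $U$, and "w.h.p." means with probability tending to one.

## 3. Robustness of Linear CNNs under a Random Rotation

The Gaussian width of a set $V$ is $\operatorname{gw}(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is standard Gaussian.

**Definition 4 (Cap width and fragility index)** *Let*
$$H_\delta=\{u\in H:\|u\|^2\le1+\delta\},\qquad W(\delta)=\operatorname{gw}\{u_\perp:u\in H_\delta\}.$$
*The fragility index is*
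$$T=\begin{cases}\min\{K,\ K/W(\Delta)^2\}&\text{if }L=1,\\[2pt] \min\{K,\ M/W(1)^2\}&\text{if }L\ge2.\end{cases}$$

Informally, $W(\delta)^2/\delta$ is an effective number of nearly active margin constraints.

We begin with one layer. The spectrum of $h$ is flat apart from chance fluctuations. The next two lemmas measure how much a kernel can gain from them. Define
$$\Gamma=\sup\{\|\phi*\phi\|_2^2:\ \phi\in L^2([0,1]^d;\mathbb C),\ \|\phi\|_2=1\}\in(0,1],\qquad G(B)=\Delta\sqrt{\tfrac12\Gamma\log B}.$$

**Lemma 5 (A large gain requires a large predictor)** *Let $L=1$, fix $\varepsilon>0$, and let $2\le B\le K$. There is a random variable $Z=Z(h)\ge0$, with $\mathbb EZ^2$ bounded in terms of $\varepsilon$ only, such that w.h.p.*
$$\langle h,\beta\rangle\le1+(1+\varepsilon)G(B)+Z\Delta\,\frac{\|\beta\|}{\sqrt B}\qquad\text{for all }\beta\in\mathcal B.$$

**Lemma 6 (The gain is attained)** *Fix $\varepsilon>0$, and let $B\to\infty$ with $B\le K$. There is a unit kernel $k=k(h)$ with $\|A_k\|_{\rm op}^2\le C_\varepsilon B$ such that w.h.p. $\|A_kh\|\ge1+(1-\varepsilon)G(B)$.*

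The leading constants must match. Since $G$ grows only like $\sqrt{\log B}$, losing a constant factor here would change the exponent in the final result. The third lemma turns a gain at $h$ into a gain on the whole dataset.

**Lemma 7 (From gain to margin)** *Let $L=1$, and let $k=k(h)$ be a unit kernel with $\|A_k\|_{\rm op}^2\le B$, where $B$ is deterministic and $BW(\Delta)^2=o(K)$. Then $m_*\ge\|A_kh\|-o_P(\Delta)$.*

In the opposite direction, we will show that a predictor pays about $W(\Delta)/\sqrt M$ in margin per unit of norm orthogonal to $h$. Balancing this cost against a gain of about $\Delta$ suggests a norm of $\sqrt K/W(\Delta)$. The main theorem confirms this and also covers deeper networks.

**Theorem 8 (Robustness on randomly rotated data)** *For every sequence of separable datasets:*

*(a) If $T\to\infty$, then $r=T^{-1/2+o_P(1)}$.*

*(b) If $T=O(1)$, then $1/r=O_P(1)$.*

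*(c) If $L=1$, then $r^{-2}\le1+o_P(1)+O_P\big(T\log(2+T)\big)$. In particular, $r\to1$ in probability when $T\to0$.*

Thus $r\to0$ in probability if and only if $T\to\infty$. All proofs are in Appendix D.

## 4. Dependence on the Number of Samples

**Corollary 9 (Sample-size laws)** *Put*
$$T_N=\min\{K,\sqrt{MK}/N\}\quad\text{if }L=1,\qquad T_N=\min\{K,M/N\}\quad\text{if }L\ge2.$$
*Every dataset of $N$ samples has $T\ge T_N$, so $r\le T_N^{-1/2+o_P(1)}$ whenever $T_N\to\infty$. For orthogonal inputs of equal norm and arbitrary labels, $T\le CT_N$ with an absolute constant $C$.*

For such orthogonal data, one layer and $K\to\infty$, there are three regimes.

| Sample size | Relative robustness $r$ |
|---|---|
| $N\le\sqrt{M/K}$ | $K^{-1/2+o_P(1)}$ |
| $\sqrt{M/K}\le N\ll\sqrt{MK}$ | $\big(N^2/(MK)\big)^{1/4+o_P(1)}$ |
| $N\gg\sqrt{MK}$ | $1-o_P(1)$ |

The first row holds for every dataset. For one layer and few samples, the exponent in Theorem 3 is therefore attained by most rotations.

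For $L\ge2$ the situation differs. Since $T\le K$, every dataset has $r\ge K^{-1/2-o_P(1)}$ as $K\to\infty$, far above $K^{-L/2}$. The second layer nevertheless matters. For orthogonal data with $K\to\infty$ and $\sqrt{MK}\ll N\ll M$, one layer gives $r\to1$ and two layers give $r\to0$.

The one-layer threshold also exists for small kernels.

**Proposition 10 (Fixed kernel size)** *Let $L=1$, fix $s$, and assume $W(\Delta)\to0$, which holds whenever $N=o(\sqrt M)$. Consider the $K\times K$ matrix $(g_{t-t'})$ indexed by kernel positions, where $g_0=0$ and the other $g_t=g_{-t}$ are standard Gaussians, independent up to this symmetry. Let $k$ be a top unit eigenvector. Then $r$ converges in distribution to $1/\|k*k\|$, which is almost surely less than one.*

Here $k*k$ is convolution on $\mathbb Z^d$. For $d=1$ and $s=2$, the limit is the constant $\sqrt{2/3}$. So a kernel with two weights loses about 18% of the robustness on most rotations of any dataset with $N\ll\sqrt M$. On orthogonal data with $N\gg\sqrt M$ it asymptotically loses nothing, by Theorem 8(c).

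## 5. Conclusion

Linear CNNs do not need image statistics to lose robustness. A single layer can give up almost all of it in exchange for a vanishing relative gain in margin, and the width of a cap of the data's convex hull determines when this happens. We have determined the leading exponent, but not the lower-order factors. Full-size kernels, growing depth, and pixel permutations in place of rotations are not covered.

## Appendix A. Additional related work

**Convolution and robustness** Faghri et al. [3] showed that one full-size kernel gives optimal robustness in the Fourier $\ell_\infty$ norm. Singla et al. [11] traced a loss of robustness to shift invariance, which our networks do not have. Daniely and Mehalel [2] studied CNNs with random weights. Here the weights are optimal, and only the orientation of the data is random.

**Sources of the techniques** Sen and Virág [10] proved that the top eigenvalue of an $s\times s$ random symmetric Toeplitz matrix is asymptotic to $\sqrt{2\Gamma s\log s}$, where $\sqrt\Gamma=0.8288\ldots$ for $d=1$. The underlying extremal problem goes back to [5]. From [10] we take the idea of working in short frequency windows, where an $\ell_2$ bound on the noise meets an $L^4$ bound on the kernel's transform. Lemmas 5 and 6 extend this idea from the top eigenvalue, which corresponds to $B=K$, to the whole trade-off between gain and predictor norm. Comparing a sharp margin estimate with a localized width is also the strategy of [12] for $\ell_1$ margins on Gaussian data. Lemma 13 adapts an argument of Schechtman [9] to Haar matrices.

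## Appendix B. Fourier notation

Let $\hat x(\omega)=\sum_tx_te^{-i\omega\cdot t}$, and let $[f]$ be the average of $f$ over the frequencies $\frac{2\pi}{n}\mathbb Z_n^d$. Then $\|x\|^2=[|\hat x|^2]$. For trigonometric polynomials of degree less than $n$ in each variable, $[f]$ is also the average over the torus. We may assume $n\ge4s$. Put
$$P_k=|\hat k|^2,\qquad \xi(f)=[f|\hat h|^2]-[f].$$
A unit kernel satisfies $[P_k]=1$, $\|A_k\|_{\rm op}^2\le\|P_k\|_\infty\le K$, and $\|A_kh\|^2=1+\xi(P_k)$.

The Fejér kernel $F_t$ is $P_k$ for the constant unit kernel of side $t$. It satisfies $F_t(0)=\|F_t\|_\infty=t^d$ and $[F_t^2]\ge(2t/3)^d$.

We also use a coarser grid. Let $S=4s$ and $\omega_j=2\pi j/S$, and define
$$\mathcal D_j(\omega)=\sum_{\|t\|_\infty<2s}e^{it\cdot(\omega-\omega_j)},\qquad z_j=\xi(\mathcal D_j).$$
Orthogonality of characters gives, with sums over $j\in\mathbb Z_S^d$,
$$f=S^{-d}\sum_jf(\omega_j)\mathcal D_j\quad\text{if }\deg f<2s,\qquad \Big[\Big(\sum_jc_j\mathcal D_j\Big)^2\Big]\le S^d\|c\|^2\quad\text{for real }c. \tag{2}$$

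## Appendix C. Additional Lemmas

**Lemma 11 (Bernstein bound)** *Let $f$ be real, with even part $f^e$. For $x>0$,*
$$\Pr\Big(\xi(f)>2\sqrt{[(f^e)^2]\,x/M}+4\|f\|_\infty x/M\Big)\le e^{-x}.$$

**Proof** We have $\xi(f)=h^\top Ah$, where $A$ is the real symmetric traceless operator with Fourier multiplier $f^e-[f]$. Write $h=g/\|g\|$. Since $\mathbb E(g^\top Ag\mid h)=M\xi(f)$, Jensen's inequality and the chi-square moment generating function give
$$\log\mathbb Ee^{\lambda M\xi(f)}\le\log\mathbb Ee^{\lambda g^\top Ag}\le\frac{\lambda^2\|A\|_F^2}{1-2\lambda\|A\|_{\rm op}},\qquad 0<2\lambda\|A\|_{\rm op}<1.$$
As in [7], Chernoff's bound yields $M\xi(f)\le2\|A\|_F\sqrt x+2\|A\|_{\rm op}x$ with probability at least $1-e^{-x}$. Finally, $\|A\|_F^2\le M[(f^e)^2]$ and $\|A\|_{\rm op}\le2\|f\|_\infty$. □

**Lemma 12 (The spectrum is nearly flat)** *We have $\mathbb Ez_j^2\le C\Delta^2$ and $z_*:=\max_j|z_j|=o_P(1)$. Every nonnegative trigonometric polynomial $f$ of degree less than $2s$ satisfies $|\xi(f)|\le z_*[f]$. In particular, for $L=1$,*
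$$\sup_{\beta\in\mathcal B}\langle h,\beta\rangle^2\le1+z_*. \tag{3}$$

**Proof** By Lemma 11, $|z_j|\le C(\Delta\sqrt x+\Delta^2x)$ with probability at least $1-2e^{-x}$. This gives the moment bound. A union bound over the $4^dK$ indices gives $z_*=o_P(1)$, since $\Delta^2\log K\to0$. By (2), $\xi(f)=S^{-d}\sum_jf(\omega_j)z_j$ and $[f]=S^{-d}\sum_jf(\omega_j)$, which bounds $\xi(f)$. For (3), use $\langle h,A_k^\top w\rangle\le\|A_kh\|$. □

**Lemma 13 (Uniform deviations under a rotation)** *Let $O$ be a Haar-distributed linear isometry between Euclidean spaces of dimension $p\ge3$. Let $f$ be $b$-Lipschitz, with mean $\mu$ on the unit sphere. For every nonempty set $\mathcal S$ of unit vectors,*
$$\mathbb E\sup_{x\in\mathcal S}|f(Ox)-\mu|\le Cb\,\frac{\operatorname{gw}(\mathcal S)+1}{\sqrt p}.$$

**Proof** For unit $x,y$, the vectors $a=(x+y)/2$ and $a'=(x-y)/2$ are orthogonal. Given $Oa$, the vector $Oa'$ is uniform on the sphere of radius $\|a'\|$ in a space of dimension at least $p-1$. The difference
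$$f(Ox)-f(Oy)=f(Oa+Oa')-f(Oa-Oa')$$
is an odd, $2b$-Lipschitz function of $Oa'$. By concentration on the sphere, its subgaussian norm is at most $Cb\|x-y\|/\sqrt p$.

Talagrand's comparison inequality [14, Section 8.6] states that a centered process with $\|X_x-X_y\|_{\psi_2}\le\sigma\|x-y\|$ satisfies $\mathbb E\sup_{x,y\in\mathcal S}|X_x-X_y|\le C\sigma\operatorname{gw}(\mathcal S)$. Apply it, and add the bound $\mathbb E|f(Ox_0)-\mu|\le Cb/\sqrt p$ at one point $x_0\in\mathcal S$. □

## Appendix D. Proofs of the Lemmas and Theorem

### D.1. Proof of Lemma 5

We may assume $\varepsilon<1$, and it suffices to prove the lemma with $1+O(\varepsilon)$ in place of $1+\varepsilon$. Constants $C$ may depend on $\varepsilon$. For a unit kernel $k$, put $P=P_k$ and $p_j=S^{-d}P(\omega_j)$. The sequences $p$ and $z$ are $S$-periodic on $\mathbb Z^d$, and $p$ sums to one over a period.

**Step 1: a deterministic bound on windows.** Let $\chi$ be the $L^2$-normalized indicator of $[0,\varepsilon s]^d\subset\mathbb R^d$, and put $q_j=S^{-d}|\hat\chi(\omega_j)|^2$. Then $q$ is a probability distribution on $\mathbb Z^d$ that does not depend on $s$. For $b\in\mathbb Z^d$, the function
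$$\varphi(x)=\sum_tk_t\,\chi(x-t)\,e^{i\omega_b\cdot(x-t)}$$
is supported in $[0,(1+\varepsilon)s]^d$ and has Fourier transform $\hat k(\omega)\hat\chi(\omega-\omega_b)$. Rescaling the definition of $\Gamma$ gives $\|\varphi*\varphi\|_2^2\le\Gamma((1+\varepsilon)s)^d\|\varphi\|_2^4$.

Both $\varphi$ and $\varphi*\varphi$ are supported in $[0,S]^d$. Parseval's identity on that cube turns the last inequality into
$$\Big(\sum_{j\in\mathbb Z^d}p_j^2q_{j-b}^2\Big)^{1/2}\le\kappa\sum_{j\in\mathbb Z^d}p_jq_{j-b},\qquad \kappa=2^{-d}\sqrt{\Gamma(1+\varepsilon)^d}. \tag{4}$$

Let $I=\{0,\dots,\ell-1\}^d$ and $\psi=q*\mathbf 1_I$, so that $0\le\psi\le1$ and $\sum_i\psi_i=\ell^d$. Choose $\ell=\ell(\varepsilon)$ so large that $\sum_{i\in I}(1-\psi_i)\le\varepsilon\ell^d$. Write $p_{b+I}=(p_{b+i})_{i\in I}$. The triangle inequality and (4) give
$$\|p_{b+I}\|\le\kappa\sum_{i\in\mathbb Z^d}p_{b+i}\psi_i+\sum_{i\in I}p_{b+i}(1-\psi_i).$$
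Summing over a period,
$$\ell^{-d}\sum_{b\in\mathbb Z_S^d}\|p_{b+I}\|\le\kappa+\varepsilon. \tag{5}$$

**Step 2: the noise in a window.** Call $b\in\mathbb Z_S^d$ regular if the $2\ell^d$ points $\pm(b+i)$, $i\in I$, are distinct modulo $S$. At most $C$ values of $b$ are irregular. This includes the case $S<\ell$, where there are fewer than $\ell^d$ values in total.

Let $b$ be regular and let $c\in\mathbb R^I$ be a unit vector. For $f=\sum_ic_i\mathcal D_{b+i}$ we have $f^e=\frac12\sum_ic_i(\mathcal D_{b+i}+\mathcal D_{-b-i})$. Thus $[(f^e)^2]\le S^d/2$ by (2), and $\|f\|_\infty\le CK$. Applying Lemma 11 on a fixed finite net of vectors $c$ gives
$$\Pr\Big(\|z_{b+I}\|>(1+\varepsilon)2^d\Delta\sqrt{2x}+C\Delta^2x\Big)\le Ce^{-x}.$$
Set
$$x_0=(1+2\varepsilon)2^d\Delta\sqrt{2\log B},\qquad \tau_b=(\|z_{b+I}\|-x_0)_+.$$
Take $x=\log B+y$ with $y\ge0$. Since $\Delta\sqrt{\log B}\to0$, for large $M$ we get $\Pr(\tau_b>C\Delta(\sqrt y+y))\le Ce^{-y}/B$. Hence $\mathbb E\tau_b^2\le C\Delta^2/B$.

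For irregular $b$, Lemma 12 gives $\mathbb E\tau_b^2\le C\Delta^2$. These $b$ form a fraction at most $C/K\le C/B$ of all indices. The averages $e_j=\ell^{-d}\sum_{i\in I}\tau_{j-i}$ therefore satisfy
$$\mathbb E\,S^{-d}\sum_je_j^2\le C\Delta^2/B. \tag{6}$$
Put $\Lambda=(\kappa+\varepsilon)x_0=2(1+O(\varepsilon))G(B)$. Cauchy–Schwarz, (5) and $\|p_{b+I}\|\le\|p_{b+I}\|_1$ show that every unit kernel satisfies
$$\xi(P)=\ell^{-d}\sum_b\langle p_{b+I},z_{b+I}\rangle\le\Lambda+\sum_jp_je_j. \tag{7}$$

**Step 3: charging the last term to $\|\beta\|$.** Define
$$Q(\omega)=2^{d+1}S^{-d}\sum_je_jF_s(\omega-\omega_j).$$
This is a nonnegative trigonometric polynomial of degree less than $s$, and it does not depend on $k$. Since $S^{-d}\sum_jF_s(\omega-\omega_j)=1$, we have $Q\le Cz_*$. Jensen's inequality and (6) give $\mathbb E[Q^2]\le C\Delta^2/B$.

The function $PF_s(\cdot-\omega_j)$ is the squared modulus of the transform of a complex kernel with at most $2^dK$ weights. By Cauchy–Schwarz, its value $KP(\omega_j)$ at $\omega_j$ is at most $2^dK$ times its mean. It follows that $[PQ]\ge2\sum_jp_je_j$.

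W.h.p., $z_*\le\frac12$ and $Q\le1$. On this event, Lemma 12 and (7) give
$$[(1-Q)P|\hat h|^2]\le1+\xi(P)-\tfrac12[PQ]\le1+\Lambda.$$
For $\beta=A_k^\top w\in\mathcal B$, Cauchy–Schwarz and $(1-Q)^2\le1-Q$ now yield
$$\langle h,\beta\rangle\le[(1-Q)|\hat h||\hat k||\hat w|]+[Q|\hat h||\hat\beta|]\le\sqrt{1+\Lambda}+\sqrt{2[Q^2]}\,\|\beta\|.$$
The lemma follows with $Z=\sqrt{2B[Q^2]}/\Delta$. □

### D.2. Proof of Lemma 6

Here $s\to\infty$, and again it suffices to lose a factor $1-O(\varepsilon)$ for small $\varepsilon$. We build many narrow-band kernels and combine those that happen to do well.

**Step 1: narrow-band kernels.** Replacing $\phi$ by $|\phi|$ does not decrease $\|\phi*\phi\|_2$. By density, there is a real $\phi\in C_c^\infty((0,1)^d)$ with $\|\phi\|_2=1$ and $\Gamma_\phi:=\|\phi*\phi\|_2^2\ge(1-\varepsilon)\Gamma$. Put $\Phi(\omega)=K^{-1/2}\sum_t\phi(t/s)e^{-i\omega\cdot t}$. Poisson summation and Riemann sums give
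$$|\Phi(\omega)|\le C\sqrt K(1+s|\omega|)^{-4},\qquad [|\Phi|^2]\to1,\qquad [|\Phi|^4]/K\to\Gamma_\phi,$$
where $|\omega|$ is the distance to $2\pi\mathbb Z^d$. The same decay holds with $\phi^2$ in place of $\phi$.

Let $\ell$ be a large constant. Pack $[\pi/4,3\pi/4]^d$ with order $K/\ell^d$ disjoint cubes $\Theta_j$ of side $\ell/s$ and centers $\theta_j$. Define
$$k^{(j)}_t=\sqrt{2/K}\,\phi(t/s)\cos(\theta_j\cdot t),\qquad P_j=P_{k^{(j)}},\qquad f_j=P_j\mathbf 1_{\Theta_j\cup-\Theta_j}.$$
Then $\hat k^{(j)}=(\Phi(\cdot-\theta_j)+\Phi(\cdot+\theta_j))/\sqrt2$. The decay estimates give, uniformly in $j$ and with $C$ independent of $\ell$,
$$[P_j]\to1,\qquad [P_j^2]/K\to\Gamma_\phi/2,\qquad [(P_j-f_j)^2]\le CK\ell^{-8}, \tag{8}$$
$$\sum_j|\hat k^{(j)}(\omega)|\le C\sqrt K,\qquad \sum_{i\ne j}|\langle k^{(i)},k^{(j)}\rangle|\le C\ell^{-4}+o(1). \tag{9}$$

**Step 2: many bands have a large gain.** Write $h=g/\|g\|$ and $\mathcal E=|\hat g|^2/M$. The function $\mathcal E$ is even, and its values at the frequencies in $[\pi/4,3\pi/4]^d$ are independent standard exponentials. The variables $Y_j=[f_j(\mathcal E-1)]$ are therefore independent. Each is a sum of independent centered exponentials with coefficients $O(\Delta^2)$. For large $\ell$, (8) shows that its variance satisfies
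$$v_j^2=2[f_j^2]/M\ge(1-2\varepsilon)\Gamma\Delta^2.$$

Let $x=(1-\varepsilon)\sqrt{2\log B}$, so that $x\to\infty$ and $x\Delta\to0$. Expanding the logarithmic moment generating function gives $x^{-2}\log\mathbb Ee^{\lambda xY_j/v_j}\to\lambda^2/2$ for each real $\lambda$, uniformly in $j$. By the Gärtner–Ellis theorem,
$$\Pr(Y_j>xv_j)=e^{-(1+o(1))x^2/2}\ge B^{-1+\varepsilon}.$$
By Chebyshev's inequality, w.h.p. this event occurs for at least $c_\ell KB^{-1+\varepsilon}$ indices $j$.

For large $\ell$, Lemma 11 and (8) give $\Pr(\xi(P_j-f_j)<-\varepsilon G(B))\le B^{-2}$. By Markov's inequality, w.h.p. this second event occurs for at most $K/B$ indices. Moreover,
$$\xi(f_j)=\frac{Y_j-[f_j]([\mathcal E]-1)}{[\mathcal E]},\qquad [\mathcal E]-1=O_P(M^{-1/2})=o_P(G(B)).$$
So w.h.p. there is a set $J$ of $\lceil K/B\rceil$ indices with $\xi(P_j)\ge2(1-O(\varepsilon))G(B)$.

**Step 3: combining the bands.** Let $k=|J|^{-1/2}\sum_{j\in J}\sigma_jk^{(j)}$ with signs $\sigma_j$. The average of $P_k$ over all signs is $|J|^{-1}\sum_{j\in J}P_j$. Since $\xi$ is linear, some choice of signs has $\xi(P_k)\ge2(1-O(\varepsilon))G(B)$.

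By (9), for large $\ell$ every choice has $|\|k\|^2-1|\le\varepsilon$ and $\|P_k\|_\infty\le CK/|J|\le CB$. Normalize $k$ and take the square root of $1+\xi(P_k)$, using $G(B)\to0$. On the exceptional event, use the identity kernel. □

### D.3. Proof of Lemma 7

We may assume $B\le K$. Write $A=A_k$ and $W=W(\Delta)$. For $u=\alpha u_0+u_\perp$, put
$$\Psi(u)=\|AUu\|^2=\alpha^2\|Ah\|^2+2\alpha\langle A^\top Ah,Uu_\perp\rangle+\|AUu_\perp\|^2. \tag{10}$$
Optimizing the last layer gives $m_*^2\ge\min_H\Psi$, by the minimax theorem.

Condition on $h$ with $z_*\le\frac12$, so that $\frac12\le\|Ah\|^2\le\frac32$. Then $U:u_0^\perp\to h^\perp$ is a Haar isometry. The nonnegative variable $X=\max_{u\in H_\Delta}\langle-A^\top Ah,Uu_\perp\rangle$ has conditional mean at most $C\sqrt B\,W/\sqrt M=o(\Delta)$. Since $1\le\alpha\le2$ on $H_\Delta$,
$$\Psi\ge\Psi(u_0)-4X=\Psi(u_0)-o_P(\Delta)\quad\text{on }H_\Delta. \tag{11}$$

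Now let $u\in H$ satisfy $\|u\|^2=1+\Delta$. If $\alpha^2-1\ge\Delta/2$, the first term in (10) is at least $\Psi(u_0)+\Delta/4$.

Otherwise $\|u_\perp\|^2\ge\Delta/2$. The directions of these vectors $u_\perp$ form a set of width at most $W\sqrt{2/\Delta}$. On the unit sphere of $h^\perp$, the $\sqrt B$-Lipschitz function $\|Ax\|$ has mean square at least $(M-B)/(M-1)$ and variance $O(B/M)$, hence mean at least $1-o(1)$. By Lemma 13, uniformly over these $u$,
$$\frac{\|AUu_\perp\|}{\|u_\perp\|}\ge1-o(1)-O_P\Big(\sqrt{B/M}\,\big(1+W/\sqrt\Delta\big)\Big)=1-o_P(1).$$
Here we used $BW^2/(M\Delta)=\Delta BW^2/K\to0$. So w.h.p. the third term in (10) is at least $\Delta/4$.

In both cases, w.h.p. $\Psi(u)\ge\Psi(u_0)+\Delta/4-4X>\Psi(u_0)$. By convexity along segments from $u_0$, we get $\Psi>\Psi(u_0)$ on $H\setminus H_\Delta$. Thus (11) holds on all of $H$, and taking square roots proves the lemma. □

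### D.4. Proof of Theorem 8 for one layer

Write $W=W(\Delta)$.

**Upper bound on $r$.** Suppose $T\to\infty$. Fix $\eta\in(0,\frac12)$, and put $B=T^{1-\eta}$ and $B'=T^{1-2\eta}$. Since $BW^2/K\le B/T\to0$, Lemmas 6 and 7 apply. Together with (1) and Lemma 5, they show that w.h.p. every trained predictor satisfies
$$(1-\varepsilon)G(B)-o_P(\Delta)\le m_*-1\le(1+\varepsilon)G(B')+Z\Delta\|\beta\|/\sqrt{B'}.$$
Choose $\varepsilon$ with $(1-\varepsilon)\sqrt{1-\eta}>(1+\varepsilon)\sqrt{1-2\eta}$. Then w.h.p. $Z\|\beta\|/\sqrt{B'}\ge c\sqrt{\log T}$. As $Z=O_P(1)$, w.h.p. $\|\beta\|\ge\sqrt{B'}$. By (3), w.h.p. $m_*\le2$, and so $r\le2T^{-1/2+\eta}$.

**Lower bound on $r$.** Let $\beta_\perp$ be the component of $\beta$ orthogonal to $h$. We claim that
$$\sup\{\|\beta_\perp\|^2:\ \beta\in\mathcal B,\ m(\beta)\ge1\}=O_P\big(T\log(2+T)\big). \tag{12}$$
Since $m_*\ge1$, we have $r^{-2}\le\langle h,\beta\rangle^2+\|\beta_\perp\|^2$. So (3) and (12) prove (c), which gives (b) and the remaining half of (a).

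Fix $\eta>0$. Below, $C$ depends only on $\eta$, and the constants $C_1\ge2$ and $C_2$ are chosen last. If $W^2\le C_1$, then $\|\beta\|^2\le K\le C_1T$ for all $\beta\in\mathcal B$, which suffices. Otherwise $T=K/W^2$, and we set
$$B=\max\{2,C_1T\}\le K,\qquad R=C_2\sqrt{T\log(2+T)},\qquad \zeta=\frac{\sqrt{\log B}}R+\frac1{\sqrt B}.$$
Call $\beta\in\mathcal B$ a candidate if $\langle h,\beta\rangle\ge1$ and $\|\beta_\perp\|\ge R$. By (1), it suffices to show that all candidates have margin below one. Let $\mathcal S$ be the set of their directions $\beta_\perp/\|\beta_\perp\|$. It depends only on $h$, and there is nothing to prove when it is empty.

*The set $\mathcal S$ is narrow.* Let $e$ be a uniform unit vector in $h^\perp$. Then $h'=\sqrt{1-\Delta}\,h+\sqrt\Delta\,e$ is uniform on the sphere, so Lemma 5 applies to both $h$ and $h'$, say with $\varepsilon=\frac12$. Candidates satisfy $\zeta\|\beta_\perp\|\ge\sqrt{\log2}$ and, w.h.p., $\|\beta\|\le2+\|\beta_\perp\|$. Hence, with probability at least $1-\eta-o(1)$, all candidates satisfy
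$$\max\{\langle h,\beta\rangle,\langle h',\beta\rangle\}\le1+C\Delta\zeta\|\beta_\perp\|. \tag{13}$$
Since $\langle h',\beta\rangle\ge1-\Delta+\sqrt\Delta\langle e,\beta_\perp\rangle$, this implies $\sup_{x\in\mathcal S}\langle e,x\rangle\le C\sqrt\Delta\,\zeta$.

For $h$ outside a set of probability $2\eta+o(1)$, the last bound therefore holds for the conditional median of the supremum. The supremum is 1-Lipschitz in $e$, so its mean is within $C/\sqrt M$ of its median. For such $h$,
$$\operatorname{gw}(\mathcal S)\le C\sqrt{M\Delta}\,\zeta+C. \tag{14}$$

*Every candidate has margin below one.* Condition on such an $h$. On $u_0^\perp$, the function $f(x)=\max_{u\in H_\Delta}\langle-x,u_\perp\rangle$ is $\sqrt\Delta$-Lipschitz. Its mean on the unit sphere is at least $W/\sqrt M=\Delta/\sqrt T$. Apply Lemma 13 to $U^\top:h^\perp\to u_0^\perp$ and use (14). With conditional probability at least $1-\eta$,
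$$\inf_{x\in\mathcal S}f(U^\top x)\ge\frac{W-C\sqrt\Delta}{\sqrt M}-C\Delta\zeta\ge\frac\Delta{2\sqrt T}-C\Delta\zeta.$$
The last step holds for large $M$, because $W\ge1$ and $\Delta\to0$.

For a candidate $\beta$ with direction $x$, test the margin at the point $u\in H_\Delta$ attaining $f(U^\top x)$. Using $\alpha\le1+\Delta$ and (13), we obtain
$$m(\beta)\le(1+\Delta)\langle h,\beta\rangle-\|\beta_\perp\|f(U^\top x)\le1+\frac{\Delta\|\beta_\perp\|}{\sqrt T}\Big(C\zeta\sqrt T-\frac12\Big).$$
Now $\zeta\sqrt T\le C_1^{-1/2}+C_2^{-1}\sqrt{\log B/\log(2+T)}$, and the last square root is bounded in terms of $C_1$. Choosing first $C_1$ and then $C_2$ large makes $m(\beta)<1$. The total failure probability is at most $4\eta+o(1)$, which proves (12). □

### D.5. Proof of Theorem 8 for $L\ge2$

Write $W=W(1)\le\sqrt M$, so that $T\ge1$. Fix $\eta>0$ and $q>2$, and put $\vartheta=(1-2/q)/L$. Constants may depend on $\eta$, $q$ and $L$. Each probabilistic estimate below holds with probability at least $1-\eta$ for large $M$.

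**Step 1: the margin is large.** For $u\in H$, the point $u'=u_0+(u-u_0)/(3\|u\|)$ lies in $H$ and has norm at most $4/3$. Thus $u'\in H_1$ and $u_\perp/\|u\|=3u'_\perp$. The directions of points of $H$ therefore form a set of width at most $3W+1$.

Let $A$ be the composition of $L$ constant unit kernels of side $t\le s$, and put $B=t^d$. Then $\|A\|_{\rm op}=B^{L/2}$. By Jensen's inequality for the density $F_t$, the mean square of $\|Ax\|$ on the sphere is
$$[F_t^L]\ge[F_t^2]^{L-1}\ge(4B/9)^{L-1}.$$
Its variance is $O(B^L/M)$. Lemma 13 and the bound $(W+1)/\sqrt M\le2/\sqrt T$ give
$$m_*\ge\min_{u\in H}\frac{\|AUu\|}{\|u\|}\ge B^{(L-1)/2}\Big((2/3)^{L-1}-C\sqrt{B/T}\Big).$$
Take $t=\lfloor(c_0T)^{1/d}\rfloor$ for a small constant $c_0$. If this is zero, use $m_*\ge1$ instead. In both cases,
$$m_*\ge cT^{(L-1)/2}. \tag{15}$$

**Step 2: upper bound on $r$.** For $\beta\in\mathcal B$, Hölder's inequality gives $[|\hat\beta|^{2/(L+1)}]\le1$, the Fourier penalty of [6]. Since $1-1/q=\vartheta(L+1)/2+(1-\vartheta)/2$, interpolation and Hölder's inequality yield
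$$\langle x,\beta\rangle\le[|\hat x|^q]^{1/q}\,\|\beta\|^{1-\vartheta}\qquad\text{for all }x. \tag{16}$$
The expectation of $[|\hat h|^q]$ is bounded. By (1), trained predictors therefore satisfy $m_*\le C\|\beta\|^{1-\vartheta}$. With (15),
$$r=\frac{m_*}{\|\beta\|}\le Cm_*^{-\vartheta/(1-\vartheta)}\le CT^{-\frac{(L-1)\vartheta}{2(1-\vartheta)}}. \tag{17}$$

**Step 3: lower bound on $r$.** We show that every separating $\beta\in\mathcal B$ has $\|\beta\|\le CT^{1/(2\vartheta)}$. If $T=K$, this follows from $\|\beta\|\le K^{L/2}$.

Otherwise $W/\sqrt M=T^{-1/2}$. By (16), the set $\mathcal S=\{\beta/\|\beta\|:\beta\in\mathcal B,\ \|\beta\|\ge R\}$, if nonempty, has width at most $C\sqrt MR^{-\vartheta}$. The function $f(x)=\max_{u\in H_1}\langle-x,u\rangle$ is $\sqrt2$-Lipschitz. Its mean on the sphere is at least $W/\sqrt M$, because projection does not increase width. By Lemma 13,
$$\sup_{x\in\mathcal S}m(x)\le-\inf_{x\in\mathcal S}f(U^\top x)\le-T^{-1/2}+CR^{-\vartheta}+CM^{-1/2}.$$
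Since $T\le K=o(M)$, this is negative when $R^\vartheta$ is a large multiple of $\sqrt T$. This proves the norm bound, and (15) gives
$$r\ge cT^{(L-1)/2-1/(2\vartheta)}. \tag{18}$$

Inequality (18) proves (b). As $q\to\infty$, the exponents in (17) and (18) both tend to $-1/2$, which proves (a). □

### D.6. Proof of Corollary 9

The vectors $u_\perp$ with $u\in H_\delta$ lie in a ball of radius $\sqrt\delta$ in a space of dimension less than $N$. Hence $W(\delta)^2\le\delta N$ and $T\ge T_N$. The bound on $r$ follows from Theorem 8(a).

For orthogonal inputs of equal norm, choose coordinates with $y^{(i)}x^{(i)}=\sqrt Ne_i$. Then $u_0=N^{-1/2}\sum_ie_i$. For $\delta\le1$, the cap $H_\delta$ contains all the points
$$u_0+\sqrt{\delta/N}\sum_{0\le j<\lfloor N/2\rfloor}\pm(e_{2j}-e_{2j+1}).$$
So $W(\delta)^2\ge c\delta N$ for $N\ge2$, which gives $T\le CT_N$. For $N=1$, we have $T=T_N=K$. □

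### D.7. Proof of Proposition 10

Let $\xi_*$ be the maximum of $\xi(P_k)$ over unit kernels. Lemma 7 with $B=K$ gives $m_*^2\ge1+\xi_*-o_P(M^{-1/2})$. A trained predictor $\beta=A_k^\top w$ satisfies
$$1\le m_*\le\langle w,A_kh\rangle\le\sqrt{1+\xi(P_k)}.$$
It follows that $\xi(P_k)\ge\xi_*-o_P(M^{-1/2})$ and $\|w-A_kh\|^2\le\xi(P_k)=o_P(1)$. By Lemma 12,
$$1/r=\|A_k^\top A_kh\|+o_P(1)=[P_k^2]^{1/2}+o_P(1).$$

We have $\xi(P_k)=\sum_{t\ne t'}k_tk_{t'}a_{t-t'}$, where $a_t=\sum_ih_ih_{i+t}$. Write $h$ as a normalized Gaussian vector. The central limit theorem for finitely dependent variables shows that $\sqrt M(a_t)_{0<\|t\|_\infty<s}$ converges in distribution to $(g_t)$.

The spectra $P_k$ of unit kernels form a fixed compact set in the affine space of even trigonometric polynomials of degree less than $s$ and mean one. On this space, $\sqrt M\xi$ converges to a nondegenerate Gaussian linear functional. A support function is differentiable almost everywhere, so this functional almost surely has a unique maximizer $P^*$ on the compact set. That maximizer is the spectrum of any top unit eigenvector of $(g_{t-t'})$.

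By Skorokhod's representation theorem and compactness, the near-maximizers $P_k$ converge in distribution to $P^*$. Since $[P_k^2]=\|k*k\|^2$, this proves the limit law. The matrix $(g_{t-t'})$ is traceless and almost surely nonzero, so its top eigenvalue is positive. Hence $P^*\ne1$ and $[(P^*)^2]>1$. □
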